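# Loss of superlinear convergence in a smoothing Newton method for NCP that identifies degenerate indices

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C33

**Keywords:** Nonlinear complementarity problems; Degenerate indices; Smoothing methods; Linear convergence; Lower bounds

## Abstract

Yu and Pu proved that their active-set smoothing Newton method converges superlinearly at an R-regular solution, under an additional hypothesis on the iterates. We show that this hypothesis cannot be removed. For every choice of the parameters, superlinear convergence fails on a fixed strongly monotone linear problem in two variables.

We also determine the rate that remains. If $\kappa$ is the modulus of the local error bound, the method converges R-linearly with factor at most $\exp(-c\kappa^{-4})$. For acceptance parameters $\eta\ge 1/2$, the exponent 4 is attained on every problem for which $\kappa$ is large compared with the conditioning of the degenerate and nondegenerate variables taken separately. On such a problem, all but a fraction $O(1/\kappa)$ of the starting points in a small level set never produce a fast step, although the degenerate set is identified correctly at every iteration. The constants depend on the dimension, the separate conditioning and the parameters. One extra term in the reduced Newton system restores superlinear convergence.

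## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a continuously differentiable $P_0$ function. The nonlinear complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

For $\varepsilon\ge0$, define $\Phi_\varepsilon$ and $\Psi_\varepsilon$ by

$$\Phi_{\varepsilon,i}(x)=\sqrt{x_i^2+F_i(x)^2+2\varepsilon}-x_i-F_i(x),\qquad \Psi_\varepsilon=\tfrac12\|\Phi_\varepsilon\|^2 .$$

The solutions of (1) are the zeros of the Fischer–Burmeister residual $\Phi:=\Phi_0$. Near a solution $x^*$, only the components of $\Phi$ in the degenerate set $\beta=\{i\mid x_i^*=0=F_i(x^*)\}$ can be nonsmooth.

Both semismooth Newton methods [1] and smoothing Newton methods [2,3] converge superlinearly at R-regular solutions without knowing $\beta$. An estimate of $\beta$ is nevertheless useful, because it removes variables from the linear systems. Facchinei, Fischer and Kanzow [4] showed how to obtain exact estimates of active sets from an error bound. Kanzow and Qi [5] and Daryina, Izmailov and Solodov [6] built Newton-type methods on this idea. See [7,8] for later work linking identification with fast convergence.

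Yu and Pu [9] combined identification with smoothing. Their method tries a *fast step*, which sets the estimated degenerate variables to zero, and uses a line search when this step is rejected. They proved that $\beta$ is eventually identified at an R-regular solution. Their superlinear convergence theorem [9, Theorem 5.8] needs one more hypothesis [9, Assumption 5.6], which amounts to

$$\|x^k_\beta\|=o(\|x^k-x^*\|) \tag{2}$$

along the iterations at which the smoothing parameter has been updated. They motivate (2) by the correct identification of $\beta$. It is a condition on the output of the method, however, and cannot be checked from the problem.

In this paper, we determine how much of their theorem survives without (2). Let

$$\kappa:=\limsup_{x\to x^*}\frac{\|x-x^*\|}{\|\Phi(x)\|}. \tag{3}$$

Our results at an R-regular solution are as follows.

* The method converges R-linearly, with factor at most $\exp(-c\kappa^{-4})$ (Theorem 4.2).
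* Suppose that the degenerate and nondegenerate variables are separately well conditioned (Assumptions 2.1 and 2.2), that $\kappa$ is large, and that the acceptance parameter satisfies $\eta\ge1/2$. Then the exponent 4 is attained from an open set of starting points. Moreover, from most starting points in a small level set, $\beta$ is always identified, (2) is false, and no fast step is ever accepted (Theorem 5.2 and Corollary 5.3).
* On one explicit strongly monotone linear problem, superlinear convergence fails for all values of the parameters (Proposition 6.1).

The second statement holds for each problem in the class, so the upper bound is sharp problem by problem. The constants depend on $n$, on the bound $L$ in the two assumptions, and on the parameters. An Armijo line search changes the exponent from 4 to 2, but the convergence is still only linear.

The cause is a coupling term missing from the reduced system. Theorem 5.4 shows that adding it gives superlinear convergence without (2). Such a term is already present in the method of Facchinei and Soares [10], and superlinear active-set methods under weaker regularity are known [6]. Our main contribution is therefore the lower bound and its sharpness.

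We know of no earlier lower bound for the method of [9]. The lower bound in [11], for a Newton-min method, concerns the global phase. Slow progress of gradient steps in a narrow valley is classical [12]. The difficulty here is to prove that the iterates never leave the valley, although the metric and the smoothing parameter vary and the merit function is not quadratic. For this we adapt arguments of Yomdin [13] and Kurdyka [14] on near-critical values of semialgebraic functions.

Section 2 contains the local model and the semialgebraic lemma, and Section 3 recalls the algorithm. The upper and lower bounds are proved in Sections 4 and 5. Section 6 gives examples.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $\bar\beta$ for the complement of $\beta$, $H_J$ for the columns of $H$ indexed by $J$, and $\theta=\sqrt{2\varepsilon}$.

## 2. Definitions and lemmas

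Put $\varphi(u,v,\theta)=\sqrt{u^2+v^2+\theta^2}-u-v$. This function is positively homogeneous. Away from the origin it is smooth, with $|\varphi_u|,|\varphi_v|\le2$ and $|\varphi_\theta|\le1$. In particular,

$$\|\Phi_\varepsilon(x)-\Phi_{\varepsilon'}(x)\|\le\sqrt n\,|\theta-\theta'|. \tag{4}$$

The function $\varphi^2$ is positively homogeneous of degree two, so its Hessian is bounded away from the origin. Hence $\varphi^2$ is $C^1$ on $\mathbb R^3$ and has a Lipschitz gradient.

Fix a solution $x^*$. Let $M=F'(x^*)$, $\alpha=\{i\mid x_i^*>0\}$ and $\chi=\{i\mid F_i(x^*)>0\}$. Our local model of $\Phi_\varepsilon(x^*+e)$ is

$$G_i(e,\theta)=\begin{cases}-(Me)_i,& i\in\alpha,\\ \varphi(e_i,(Me)_i,\theta),& i\in\beta,\\ -e_i,& i\in\chi,\end{cases}\qquad \psi=\tfrac12\|G\|^2 .$$

The following two assumptions involve a constant $L\ge1$.

**Assumption 2.1.** We have $\kappa<\infty$ and $\|M\|\le L$, and $M_{\alpha\alpha}$ is nonsingular with $\|M_{\alpha\alpha}^{-1}\|\le L$.

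**Assumption 2.2.** We have $\|G(e,0)\|\ge\|e\|/L$ whenever $e_{\bar\beta}=0$.

Recall that $x^*$ is R-regular if $M_{\alpha\alpha}$ is nonsingular and $M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$ is a $P$ matrix. In that case $\kappa<\infty$ [9, Proposition 2.8]. Part (i) of the next lemma shows that

$$1/\kappa=\min_{\|e\|=1}\|G(e,0)\|. \tag{5}$$

Thus every R-regular solution satisfies both assumptions for some $L$. The number $L$ controls the two groups of variables separately, while $\kappa$ also measures their interaction. Section 6 shows that $\kappa$ can be arbitrarily large for fixed $L$.

**Lemma 2.3.** *Let $x=x^*+e$ and $h=\|(e,\theta)\|\to0$. Then*

(i) $\Phi_\varepsilon(x)=G(e,\theta)+o(h)$;

(ii) $\nabla\Psi_\varepsilon(x)=\nabla_e\psi(e,\theta)+o(h)$;

(iii) $\|\Phi_\varepsilon(x)-\Phi_\varepsilon'(x)e\|\le\sqrt n\,\theta+o(h)$ *for $\theta>0$.*

*If $F'$ is locally Lipschitz, the remainder in (iii) is $O(h^2)$.*

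**Proof.** For $i\notin\beta$, the function $(x,\theta)\mapsto\varphi(x_i,F_i(x),\theta)$ is $C^1$ near $(x^*,0)$. It vanishes at that point, and its derivative there is the linear map $G_i$. Its derivative is locally Lipschitz if $F'$ is. This gives all the assertions for these components.

For $i\in\beta$, we have $F_i(x)=(Me)_i+o(h)$ and $\nabla F_i(x)=\nabla F_i(x^*)+o(1)$. Both $\varphi$ and $\nabla(\varphi^2)$ are Lipschitz and vanish at the origin, so (i) and (ii) follow. By Euler's identity, the $i$th component of the vector in (iii) equals

$$\varphi_v\,\bigl(F_i(x)-\nabla F_i(x)^Te\bigr)+\varphi_\theta\,\theta .$$

This proves (iii) and the last assertion. □

We use two standard facts about semialgebraic sets; see [15, Chapters 3, 6 and 7].

* *Choice.* A semialgebraic family of nonempty sets has a semialgebraic selection.
* *Uniform monotonicity.* Let $f$ be a semialgebraic map defined on $X\subseteq\mathbb R^l\times\mathbb R$. There is an integer $N$ such that each fibre $X_y$ is a union of at most $N$ points and open intervals, and every component of $f(y,\cdot)$ is $C^1$ and monotone on each of these intervals.

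The next lemma finds, not far above any given level, a band of levels on which $\psi$ is steep.

**Lemma 2.4.** *Let $a'\in(0,1)$, $K>0$ and $Q>1$. There is $\Gamma=\Gamma(n,a',K,Q)$ with the following property. For every matrix $M$, every partition $(\alpha,\beta,\chi)$ and every $\rho>0$, there is $R\in[\rho,\Gamma\rho]$ such that*

$$\|\nabla_e\psi(e,\theta)\|\,\|e\|>K\|G(e,\theta)\|^2$$

*whenever $e\ne0$, $\;0\le\sqrt n\,\theta\le a'\|G(e,\theta)\|$ and $R\le\|G(e,\theta)\|/\|e\|\le QR$.*

**Proof.** There are finitely many partitions, so we fix one. By homogeneity we may take $\|e\|=1$. Let $Z_M$ be the set of $\xi>0$ for which some $(e,z)$ satisfies

$$\|e\|=1,\quad 0\le z\le a',\quad \|G(e,z\xi/\sqrt n)\|=\xi,\quad \|\nabla_e\psi(e,z\xi/\sqrt n)\|\le K\xi^2 .$$

We need $R\in[\rho,\Gamma\rho]$ with $[R,QR]\cap Z_M=\emptyset$.

The displayed conditions are semialgebraic in $(M,\xi,e,z)$. Choose $(e,z)$ as a semialgebraic function of $(M,\xi)$. For some $N$ independent of $M$, the set $Z_M$ is a union of at most $N$ points and open intervals, and all coordinates of $e(\xi)$ and $z(\xi)$ are $C^1$ and monotone on each interval.

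On such an interval, differentiate the identity $\psi(e(\xi),z(\xi)\xi/\sqrt n)=\xi^2/2$. Since $|\partial_\theta\psi|\le\sqrt n\,\|G\|=\sqrt n\,\xi$, we get

$$\xi\le K\xi^2\|e'\|+\xi\,(|z'|\xi+a'),\qquad\text{and hence}\qquad \frac{1-a'}{\xi}\le K\|e'\|+|z'| .$$

By monotonicity, the integral of the last right-hand side is at most $2nK+1$. Therefore $\log Z_M$ is covered by $N$ intervals of length $\ell=(2nK+1)/(1-a')$.

It follows that the values of $\log R$ for which $[R,QR]$ meets $Z_M$ have measure at most $N(\ell+\log Q)$. Any $\Gamma$ with $\log\Gamma>N(\ell+\log Q)$ has the required property. □

## 3. Description of algorithm

We restate [9, Algorithm 3.1] with tolerance zero. The quantities called $\alpha$ and $\beta_k$ there are written $a$ and $b_k$ here.

**Algorithm 3.1.**

*Step 0.* Choose $x^0\in\mathbb R^n$, $\lambda,\eta,a,\nu,\sigma\in(0,1)$ and $\delta>0$. Put $k=0$, $b_0=\|\Phi(x^0)\|$ and $\varepsilon_0=E(b_0)$, where

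$$E(b)=\frac1{2n}\left(\frac{a\,b^2}{2(1+a)b_0}\right)^2 .$$

The algorithm stops as soon as an iterate solves (1).

*Step 1.* Let

$$I=I_k=\bigl\{i\ \big|\ \|(x_i^k,F_i(x^k))\|\le\min\{\delta,\|\Phi(x^k)\|^\nu\}\bigr\},$$

and let $J$ be its complement.

*Step 2.* Put $H=\Phi'_{\varepsilon_k}(x^k)$, $g=g^k=H^T\Phi_{\varepsilon_k}(x^k)$ and $\omega_i=\min\{\|\Phi(x^k)\|,g_i\}$ for $i\in I$. Solve

$$H_J^TH_J\,d_J=-g_J, \tag{6}$$

and set $d=(-x_I^k,d_J)$ and $\tilde d=(-\omega_I,d_J)$.

*Step 3 (fast step).* If $\|\Phi(x^k+d)\|\le\eta b_k$, set $x^{k+1}=x^k+d$ and go to Step 5.

*Step 4 (safe step).* Set $x^{k+1}=x^k+t_k\tilde d$, where $t_k$ is the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with

$$\Psi_{\varepsilon_k}(x^k+t\tilde d)\le(1-\sigma t^2)\Psi_{\varepsilon_k}(x^k). \tag{7}$$

*Step 5.* If

$$\|\Phi(x^{k+1})\|\le\max\{\eta b_k,\ a^{-1}\|\Phi(x^{k+1})-\Phi_{\varepsilon_k}(x^{k+1})\|\}, \tag{8}$$

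make an *update*: set $b_{k+1}=\|\Phi(x^{k+1})\|$ and choose $0<\varepsilon_{k+1}\le\min\{E(b_{k+1}),\varepsilon_k/4\}$. Otherwise keep $b_{k+1}=b_k$ and $\varepsilon_{k+1}=\varepsilon_k$. Increase $k$ by one and return to Step 1.

**Remark.** (1) In [9], a particular value of $\varepsilon_{k+1}$ in this range is prescribed. Our results hold for every choice.

(2) We also treat the variant in which (7) is replaced by the Armijo rule

$$\Psi_{\varepsilon_k}(x^k+t\tilde d)\le\Psi_{\varepsilon_k}(x^k)+\sigma t\,g^T\tilde d. \tag{9}$$

From now on, **$p=4$ for the original rule (7), and $p=2$ for (9).**

Write $r_k=\|\Phi_{\varepsilon_k}(x^k)\|$, $\theta_k=\sqrt{2\varepsilon_k}$ and $\bar\eta=\max\{\eta,1/2\}$. The following estimates are of the kind used in [2,3,9].

**Lemma 3.2.** *Each update gives $b_{k+1}\le\bar\eta b_k$. At every iteration,*

$$\eta b_k<\|\Phi(x^k)\|\le2b_k,\qquad \|\Phi(x^k)-\Phi_{\varepsilon_k}(x^k)\|\le a\|\Phi(x^k)\|. \tag{10}$$

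*If $b_k\le2\eta b_0$, then also*

$$\tfrac12r_k\le\|\Phi(x^k)\|\le2r_k,\qquad \sqrt n\,\theta_k\le\frac{b_k}{2\eta b_0}\,a\,r_k\le a\,r_k. \tag{11}$$

**Proof.** By construction,

$$\sqrt n\,\theta_k\le\frac{a\,b_k^2}{2(1+a)b_0}. \tag{12}$$

If $b_k\le b_0$, this is at most $ab_k/2$. Then (4) and (8) give $b_{k+1}\le\bar\eta b_k$ at an update. The first assertion follows by induction.

At $k=0$ and just after an update, $\|\Phi(x^k)\|=b_k$ and (10) is clear. At any other $k$, the failure of (8) at the previous iteration gives the first and last inequalities in (10). A fast step always causes an update, so $r_k$ decreases between updates. Applying (4) twice gives $\|\Phi(x^k)\|\le b_k+2\sqrt n\,\theta_k\le2b_k$.

If $b_k\le2\eta b_0$, then (10) and (12) give $\sqrt n\,\theta_k\le\frac a{1+a}\|\Phi(x^k)\|$. Hence

$$\frac{\eta b_k}{1+a}\le\frac{\|\Phi(x^k)\|}{1+a}\le r_k\le2\|\Phi(x^k)\|.$$

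Together with (12), this proves (11). □

The condition $b_k\le2\eta b_0$ holds for all $k$ when $\eta\ge1/2$. The experiments in [9] use $\eta=0.8$.

## 4. Linear convergence

In Sections 4 and 5, the letters $c$ and $C$ denote positive constants that depend only on $n$, $L$ and the parameters of the algorithm. They may change from line to line, and **they do not depend on $\kappa$**.

Let $V$ be a small ball centred at $x^*$. Its radius may depend on $F$, but not on the run. Iteration $k$ is called *local* if $x^k\in V\setminus\{x^*\}$ and $b_k\le2\eta b_0$. We put

$$e^k=x^k-x^*,\qquad q_k=\frac{r_k}{\|e^k\|},\qquad s_k=\frac{\|g^k\|}{r_k}.$$

**Lemma 4.1.** *Let Assumption 2.1 hold, and let $V$ be small enough. At every local iteration we have $I_k=\beta$, and the following statements hold.*

(i) *$\|e^k\|/(2\kappa)\le\|\Phi(x^k)\|\le C\|e^k\|$ and $c/\kappa\le s_k\le C$.*

(ii) *The eigenvalues of $H_J^TH_J$ lie in $[c,C]$, and*

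$$\|d_J\|\le Cr_k,\qquad\|\tilde d\|\le C\|g\|,\qquad g^T\tilde d\le-c\|g\|^2. \tag{13}$$

(iii) *If the step is safe, then*

$$\|\Phi_{\varepsilon_k}(x^{k+1})\|\le r_k\exp(-cs_k^p),\qquad\|x^{k+1}-x^k\|\le Cs_k^{p-1}r_k. \tag{14}$$

**Proof.** We omit the index $k$. All $o(\cdot)$ terms are uniform over local iterations as the radius of $V$ tends to zero.

The bounds on $\|\Phi(x)\|$ follow from (3) and Lemma 2.3(i). For $i\in\beta$ we have $\|(x_i,F_i(x))\|\le C\|e\|$. This is below the threshold of Step 1 when $V$ is small, because $\nu<1$. For $i\notin\beta$, the same norm stays away from zero. Hence $I=\beta$, as in [4,9].

By (11), we have $\theta\le r\le C\|e\|$ and $r\ge\|e\|/(4\kappa)$. Thus the remainders in Lemma 2.3 are $o(r)$. Lemma 2.3(iii) and (11) yield

$$\|g\|\,\|e\|\ge\Phi_\varepsilon(x)^THe\ge r^2-r\bigl(\sqrt n\,\theta+o(r)\bigr)\ge\tfrac12(1-a)r^2 .$$

So $s\ge c/\kappa$, while $\|H\|\le C$ gives $s\le C$. This proves (i). It also shows that $\|g\|\ge c\|e\|/\kappa^2$, so the remainders are $o(\|g\|)$ as well.

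As $V$ shrinks, the rows of $H_J$ indexed by $J=\alpha\cup\chi$ tend to

$$-\begin{pmatrix}M_{\alpha\alpha}&M_{\alpha\chi}\\0&\mathrm{Id}\end{pmatrix}. \tag{15}$$

The inverse of this matrix has norm at most $C$, which gives the eigenvalue bounds. Since $|g_i|\le C\|\Phi(x)\|$, we have $\omega_i=\pi_ig_i$ with $\pi_i\in[c,1]$. Therefore $\tilde d=-Bg$ for a symmetric matrix $B$ with eigenvalues in $[c,C]$. This proves (ii).

For (iii), note that $\|\tilde d\|\le C\|e\|$ and that $\nabla_e\psi(\cdot,\theta)$ is $C$-Lipschitz. Apply Lemma 2.3(ii) along the segment from $x$ to $x+\tilde d$ and integrate. For $0\le t\le1$, we obtain

$$\bigl|\Psi_\varepsilon(x+t\tilde d)-\Psi_\varepsilon(x)-t\,g^T\tilde d\bigr|\le\bigl(Ct+o(1)\bigr)\,t\,\|g\|^2. \tag{16}$$

Under rule (9), it follows from (13) and (16) that $c\le t_k\le1$. Then (9) and (13) give (14) with $p=2$.

Under rule (7), we use (13), (16) and $\Psi_\varepsilon(x)=r^2/2$ to get

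$$-Cts^2\le\frac{\Psi_\varepsilon(x+t\tilde d)}{\Psi_\varepsilon(x)}-1\le-cts^2+Ct^2s^2 .$$

Thus (7) holds when $t\le cs^2/(\sigma+Cs^2)$, and it fails when $t>Cs^2/\sigma$. Since $s\le C$, we conclude that $cs^2\le t_k\le Cs^2$. Now (7) and (13) give (14) with $p=4$. □

**Theorem 4.2.** *Let Assumption 2.1 hold. For every sufficiently small $V$, there is an open ball $U\subseteq V$ centred at $x^*$ with the following property. If $x^m\in U$ and $b_m\le2\eta b_0$, then for all $k\ge m$ we have $x^k\in V$ and*

$$\frac{\|e^k\|}{2\kappa}\le\|\Phi(x^k)\|\le C\,\|\Phi(x^m)\|\exp\bigl(-c\,\kappa^{-p}(k-m)\bigr). \tag{17}$$

*In particular, every infinite run with accumulation point $x^*$ converges to $x^*$, and*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\exp(-c\,\kappa^{-p}).$$

**Proof.** By Lemma 3.2, $\|\Phi(x^k)\|\le2b_m\le2\|\Phi(x^m)\|/\eta$ for $k\ge m$. If iteration $k$ is local, either kind of step gives

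$$\|e^{k+1}\|\le C\|e^k\|\le C\kappa\|\Phi(x^m)\|.$$

For small $U$, induction shows that the iterates remain in $V$.

Suppose that iterations $k,\dots,k+N-1$ make no update. They are all safe, so Lemmas 3.2 and 4.1 give

$$\tfrac12\eta b_k\le r_{k+N}\le r_k\exp(-cN\kappa^{-p})\le4b_k\exp(-cN\kappa^{-p}).$$

Hence $N\le C\kappa^p$. Since $\kappa\ge c$ by (5), an update occurs at least once in every $C\kappa^p$ iterations. Each update multiplies $b_k$ by at most $\bar\eta$, so (17) follows from (10).

If $x^*$ is an accumulation point, then $b_k\to0$ by (10). Hence a suitable index $m$ exists. □

## 5. Loss of superlinear convergence

We first show that the fast step is rejected when the residual is small compared with the error.

**Lemma 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let $V$ be small enough. There is $\tau_1>0$, depending only on $n$, $L$ and the parameters, such that every local iteration with $q_k\le\tau_1$ is safe and satisfies $\|x_\beta^k\|\ge c\|e^k\|$.*

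**Proof.** Omit $k$ and write $e=(e_\beta,e_J)$. Assumption 2.2 and the bound on the inverse of (15) give

$$\|G((u,0),0)\|\ge c\|u\|,\qquad\|G((0,v),0)\|\ge c\|v\|\qquad\text{for all }u,v. \tag{18}$$

The map $G(\cdot,0)$ is $C$-Lipschitz. Also $\|G(e,0)\|\le3r$, by Lemma 2.3(i) and (11). Hence (18) yields

$$\|e\|\le C(r+\|e_J\|),\qquad\|e\|\le C(r+\|e_\beta\|).$$

For small $\tau_1$, both $\|e_J\|$ and $\|e_\beta\|=\|x_\beta\|$ are therefore at least $c\|e\|$.

The error at the trial point $x+d$ is $(0,e_J+d_J)$, and $\|d_J\|\le Cr\le C\tau_1\|e\|$. By (18) and Lemma 2.3(i), we get $\|\Phi(x+d)\|\ge c\|e\|$ for all sufficiently small $\tau_1$. Taking also $\tau_1\le c/2$, we have

$$\|\Phi(x+d)\|\ge2r\ge\|\Phi(x)\|>\eta b .$$

Thus the test in Step 3 fails. □

The main theorem says that a run which enters this region deeply enough never leaves it.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold. There are a number $\tau>0$, depending only on $n$, $L$ and the parameters, and an open ball $U$ centred at $x^*$ with the following property. Suppose that*

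$$x^m\in U\setminus\{x^*\},\qquad b_m\le2\eta b_0,\qquad\rho:=\frac{\|\Phi(x^m)\|}{\|x^m-x^*\|}\le\tau .$$

*Then the run is infinite and converges to $x^*$. For all $k\ge m$:*

(i) *$I_k=\beta$, and the fast step is rejected;*

(ii) *$\|x_\beta^k\|\ge c\|x^k-x^*\|$;*

(iii) *$\|x^k-x^*\|\ge c\,\exp\bigl(-C\rho^{\,p}(k-m)\bigr)\,\|x^m-x^*\|$.*

**Proof.** Take $V$ small, and let $U$ be given by Theorem 4.2. Then all iterations $k\ge m$ are local.

*Step 1: a recursion for $q_k$.* Put $j_k=\sqrt n\,\theta_k/r_k$ if iteration $k$ makes an update, and $j_k=0$ otherwise. By Lemma 3.2,

$$\sum_{k\ge m}j_k\le\frac1{1-\bar\eta}. \tag{19}$$

Suppose that $q_k\le\tau_1$, so that the step is safe. By (14), its length is at most $Cs_k^{p-1}q_k\|e^k\|$. Since $s_k\le C$, we may decrease $\tau_1$ so that this length is at most $\|e^k\|/2$ and

$$\left|\log\frac{\|e^{k+1}\|}{\|e^k\|}\right|\le C_1s_k^{p-1}q_k\le1 \tag{20}$$

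for a fixed constant $C_1$. In particular, $x^{k+1}\in V\setminus\{x^*\}$, so $x^{k+1}$ is not a solution.

Let $c_1$ be a constant for which the first inequality in (14) holds and $c_1s_k^p\le1$. By (4),

$$r_{k+1}\le r_k\bigl(\exp(-c_1s_k^p)+j_k\bigr)\le r_k\exp(-c_1s_k^p+3j_k).$$

Combining this with (20), we obtain

$$\log\frac{q_{k+1}}{q_k}\le-c_1s_k^p+C_1s_k^{p-1}q_k+3j_k\qquad\text{whenever }q_k\le\tau_1. \tag{21}$$

*Step 2: a band that $q_k$ cannot cross.* Let $W=\exp(1+3/(1-\bar\eta))$. Apply Lemma 2.4 with

$$a'=\frac{1+a}2,\qquad K=\frac{8C_1}{c_1},\qquad Q=4W.$$

This gives a constant $\Gamma$ and a number $R\in[\rho,\Gamma\rho]$. Define $\tau=\tau_1/(2W\Gamma)$, so that $2WR\le\tau_1$.

The remainders in Lemma 2.3 are $o(r_k)$ and $o(\|g^k\|)$. Hence, for small $V$, every local iteration satisfies

$$\max\{\tfrac12,\tfrac a{a'}\}\,r_k\le\|G(e^k,\theta_k)\|\le2r_k,\qquad\|\nabla_e\psi(e^k,\theta_k)\|\le2\|g^k\|.$$

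If $2R\le q_k\le2WR$, these inequalities and (11) show that Lemma 2.4 applies to $(e^k,\theta_k)$. It gives $2\|g^k\|\|e^k\|>Kr_k^2/4$, that is, $c_1s_k>C_1q_k$. So (21) becomes

$$\log(q_{k+1}/q_k)\le3j_k\qquad\text{whenever }2R\le q_k\le2WR. \tag{22}$$

We have $q_m\le2\rho\le2R$. Suppose that $l$ is the first index after $m$ with $q_l>2WR$. Let $i$ be the last index in $[m,l)$ with $q_i\le2R$. By (20) and (21), iteration $i$ increases $\log q_k$ by at most $1+3j_i$. Inequality (22) applies to all iterations strictly between $i$ and $l$. By (19), we get $q_l\le Wq_i\le2WR$, a contradiction. Therefore

$$q_k\le2W\Gamma\rho\le\tau_1\qquad\text{for all }k\ge m. \tag{23}$$

Thus the run is infinite. Lemmas 4.1 and 5.1 give (i) and (ii), and Theorem 4.2 gives convergence.

*Step 3: the rate.* By Young's inequality and (23),

$$C_1s_k^{p-1}q_k\le\tfrac12c_1s_k^p+C\rho^p.$$

Insert this in (21) and exponentiate. All terms in the exponent are bounded, so (23) gives

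$$q_{k+1}\le q_k-c\,s_k^pq_k+C\rho\,(\rho^p+j_k).$$

Summing and using (19), we find

$$\sum_{i=m}^{k-1}s_i^pq_i\le C\rho\,\bigl(1+\rho^p(k-m)\bigr).$$

Finally, $s^{p-1}\le s^p/\rho+\rho^{p-1}$ for all $s\ge0$. Hence (20) and (23) imply

$$\log\frac{\|e^m\|}{\|e^k\|}\le C_1\sum_{i=m}^{k-1}\Bigl(\frac{s_i^pq_i}{\rho}+\rho^{p-1}q_i\Bigr)\le C+C\rho^p(k-m).$$

This proves (iii). □

**Corollary 5.3.** *Let Assumptions 2.1 and 2.2 hold, let $\eta\ge1/2$, and suppose that $\kappa\ge2/\tau$.*

(i) *There is an open cone with vertex $x^*$ such that every run started in this cone sufficiently near $x^*$ satisfies*

$$c\,\exp(-Ck\,\kappa^{-p})\le\frac{\|x^k-x^*\|}{\|x^0-x^*\|}\le C\exp(-ck\,\kappa^{-p})\qquad\text{for all }k\ge0 .$$

(ii) *Let $\Omega_r=\{x\in U\mid\|\Phi(x)\|\le r\}$. For all sufficiently small $r>0$, the conclusions of Theorem 5.2 hold with $m=0$ for all $x^0\in\Omega_r$ outside a set of volume at most $(C/\kappa)\operatorname{vol}\Omega_r$.*

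**Proof.** Since $\eta\ge1/2$, we may take $m=0$ in Theorems 4.2 and 5.2.

(i) By (5), the cone $\{e\mid\|G(e,0)\|<3\|e\|/(2\kappa)\}$ is open and nonempty. For small $e^0$ in this cone, Lemma 2.3(i) gives $\rho\le2/\kappa\le\tau$. Now apply Theorem 5.2(iii) and (17).

(ii) A point of $\Omega_r$ to which Theorem 5.2 does not apply lies within distance $r/\tau$ of $x^*$. These points have volume at most $Cr^n$.

Let $u$ be a unit vector attaining the minimum in (5). For small $r$, Lemma 2.3(i) and the Lipschitz continuity of $G$ show that $\Omega_r$ contains the tube

$$\{x^*+tu+v\mid0\le t\le\kappa r/2,\ \|v\|\le cr\}.$$

Its volume is at least $c\kappa r^n$. □

From the starting points in (i), the original method therefore needs $\Theta(\kappa^4\log(1/\epsilon))$ iterations to reduce the error by a sufficiently small factor $\epsilon$.

**Remark.** The proofs use the directions only through (13) and the fact that the trial step sets $x_\beta$ to zero. The same bounds therefore hold if the truncation in $\omega$ is omitted. They also hold if $H_J^TH_J$ in (6) is replaced by symmetric matrices with eigenvalues in a fixed compact subinterval of $(0,\infty)$. The constants then depend on that interval.

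The remedy lies in the right-hand side of (6), which ignores the simultaneous displacement $-x_I^k$. Taking this displacement into account, as in [10], gives

$$H_J^TH_J\,\hat d_J=-g_J+H_J^TH_I\,x_I^k. \tag{24}$$

This system has the same matrix as (6).

**Theorem 5.4.** *In Step 3 of Algorithm 3.1, replace $d$ by $\hat d=(-x_I^k,\hat d_J)$. Suppose that an infinite run has an accumulation point $x^*$ which solves (1) and satisfies Assumption 2.1. Then all steps are eventually fast, and $x^k\to x^*$ Q-superlinearly. The convergence is Q-quadratic if $F'$ is locally Lipschitz.*

**Proof.** Lemma 3.2 and Lemma 4.1(i)–(ii) are unaffected by the change. If $x^k$ is close enough to $x^*$, then iteration $k$ is local by (10), and $I_k=\beta$. The trial error $\hat e=e^k+\hat d$ satisfies

$$\hat e_\beta=0,\qquad H_J^TH_J\,\hat e_J=-H_J^T\bigl(\Phi_{\varepsilon_k}(x^k)-He^k\bigr).$$

For the given run, (10) and (12) show that $\theta_k=O(\|e^k\|^2)$. Lemma 2.3(iii) therefore gives $\|\hat e\|=o(\|e^k\|)$, and $\|\hat e\|=O(\|e^k\|^2)$ if $F'$ is locally Lipschitz.

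Consequently $\|\Phi(x^k+\hat d)\|=o(\|\Phi(x^k)\|)=o(b_k)$. Thus the fast step is accepted and at least halves the error. The same argument then applies to all later iterations. □

## 6. Examples

The constants obtained from Lemma 2.4 are not explicit. The first problem gives explicit numbers and needs no restriction on $\eta$.

**Problem 1.** Let

$$F(x)=\Bigl(x_1+\frac{x_2}5-1,\ \frac{x_2}{50}\Bigr)^T .$$

The symmetric part of $F'$ is positive definite. The unique solution $x^*=(1,0)^T$ is R-regular, and $\beta=\{2\}$. Put $\mu=1/50$, $y=x_2$ and $w=F_1(x)$, and consider the convex set

$$T=\{x\mid y>0,\ |w|\le\mu y\}.$$

**Proposition 6.1.** *For every choice of the parameters, there is $\bar y\in(0,10^{-3}]$ such that every run of Algorithm 3.1 on Problem 1 with $x^0\in T$ and $x_2^0\le\bar y/4$ has the following properties. For all $k$, we have $x^k\in T$ and $I_k=\beta$, the fast step is rejected, and*

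$$x_2^{k+1}\ge0.994\,x_2^k .$$

*For the values $\nu=0.6$ and $\delta=1$ used in [9], one can take $\bar y=10^{-3}$.*

**Proof.** Let $x=x^k\in T$ with $y\le10^{-3}$. Then $0.999\le x_1\le1$ and $|\Phi_1(x)|\le1.01\mu y$. Also $|\Phi_2(x)|=(1+\mu-\sqrt{1+\mu^2})\,y$. Hence

$$0.99\,\mu y\le\|\Phi(x)\|\le1.5\,\mu y, \tag{25}$$

and the lower bound holds on all of $T$.

Choose $\bar y$ so that, for $0<y\le\bar y$,

$$1.001\,y\le\min\{\delta,(0.99\mu y)^\nu\},\qquad(1.5\mu y)^\nu<0.999 .$$

The value $10^{-3}$ works for $\nu=0.6$ and $\delta=1$. For $y\le\bar y$ we then have $I_k=\{2\}$.

Let $N_1=\sqrt{x_1^2+w^2+\theta_k^2}$ and $N_2=\sqrt{(1+\mu^2)y^2+\theta_k^2}$. By (10) and (25),

$$\sqrt{1+\mu^2}\,y\le N_2\le1.031\,y.$$

Therefore

$$|\Phi_{\varepsilon_k,2}(x)|\le\mu y,\qquad H_{21}=0,\qquad|H_{22}|=\Bigl|\frac{(1+\mu^2)y}{N_2}-1-\mu\Bigr|\le0.06 .$$

Next, $w^2+\theta_k^2\le N_2^2-y^2\le0.07y^2$. So $\Delta:=N_1-x_1$ lies in $[0,\,0.005\mu y]$, and

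$$\Phi_{\varepsilon_k,1}(x)=\Delta-w,\qquad|H_{11}+1|=\frac{|w-\Delta|}{N_1}\le0.001,\qquad|H_{12}|\le0.21 .$$

System (6) gives $d_1=(w-\Delta)/H_{11}$. It follows that

$$|w+d_1|\le0.01\,\mu y,\qquad|\omega_2|\le|g_2|\le0.3\,\mu y .$$

At the fast trial point, $F_1(x+d)=w+d_1-y/5\le-0.19y$. Since $\Phi_1\ge-F_1$, we get

$$\|\Phi(x+d)\|\ge0.19y>\|\Phi(x)\|>\eta b_k .$$

Thus the fast step is rejected.

The point $x+\tilde d$ has second coordinate $y-\omega_2\ge0.994y$. It also satisfies

$$|F_1(x+\tilde d)|=|w+d_1-\omega_2/5|\le0.07\mu y,$$

so it belongs to $T$. By convexity, $x^{k+1}\in T$ and $x_2^{k+1}\ge0.994y$ for any $t_k\in(0,1]$.

Finally, (10) and (25) give $0.99\mu x_2^{k+1}\le2b_0\le3\mu x_2^0$. Hence $x_2^{k+1}\le\bar y$, which completes the induction. □

**Problem 2.** For $0<\mu\le1$, let

$$F(x)=\bigl(x_1+x_2-1,\ x_1+(1+\mu)x_2-1\bigr)^T.$$

This is the gradient of a strongly convex quadratic function. The solution is $x^*=(1,0)^T$, and both assumptions hold with $L=3$.

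Taking $e=(-1,1)^T$ in (5) gives $\kappa\ge\sqrt2/\mu$. Conversely,

$$|G_1(e,0)|=|e_1+e_2|,\qquad|G_2(e,0)|\ge\tfrac12\mu|e_2|-2|e_1+e_2|,$$

so $\kappa=O(1/\mu)$. For $\eta\ge1/2$ and small $\mu$, Corollary 5.3 gives runs of the original method that need $\Theta(\mu^{-4}\log(1/\epsilon))$ iterations. With (24), convergence to $x^*$ is quadratic.

**Problem 3.** Take any $C^1$ $P_0$ problem with an R-regular solution at which $\beta\ne\emptyset$ and $M_{\alpha\beta}$ has full column rank. For a single degenerate index, this only means $M_{\alpha\beta}\neq0$. Multiply the functions $F_i$, $i\in\beta$, by $\mu\in(0,1]$.

This scaling preserves the solutions, the $P_0$ property and R-regularity. Both assumptions hold with $L$ independent of $\mu$. Fix a nonzero $u\ge0$, and let

$$e_\alpha=-M_{\alpha\alpha}^{-1}M_{\alpha\beta}u,\qquad e_\beta=u,\qquad e_\chi=0.$$

Then $\|G(e,0)\|=O(\mu)$, so $\kappa\to\infty$ as $\mu\to0$. For $\eta\ge1/2$, Corollary 5.3 therefore applies to every such problem after a change of units.

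**Problem 4.** Let $F(x)=(x_1-1,\ \mu x_2)^T$ with $0<\mu\le1$. Assumption 2.1 holds with $L=1$, and $\kappa\ge1/\mu$. Since $H$ is diagonal, systems (6) and (24) coincide. By Theorem 5.4, convergence to the solution is quadratic. Hence Assumption 2.2 cannot be dropped from Theorem 5.2.

## 7. Conclusion

Correct identification of the degenerate indices does not imply hypothesis (2), and the superlinear convergence theorem of [9] is false without that hypothesis. What remains is R-linear convergence with factor at most $\exp(-c\kappa^{-4})$. For $\eta\ge1/2$, the exponent 4 is attained whenever $\kappa$ is large in terms of the dimension, the parameters and the constant $L$ of Assumptions 2.1 and 2.2. Adding the coupling term to the reduced system removes the need for (2), and requires no further matrix factorization.

Two questions are left open. We do not know whether the constants in the lower bound can be made independent of $n$. We also do not know whether Corollary 5.3 holds for $\eta<1/2$, although Proposition 6.1 shows that superlinear convergence can fail in that range too.
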